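# Fixed-Budget Best-Arm Identification in Sparse Linear Bandits without Support Recovery

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider fixed-budget best-arm identification in a linear bandit whose parameter $\theta^*\in\mathbb R^d$ has at most $s$ non-zero entries. The algorithms of Yavas and Tan (2024) first recover the support of $\theta^*$. They must be told $s$ and the smallest non-zero magnitude $\theta_{\min}$, and their guaranteed error exponents vanish as $\theta_{\min}\to0$. We propose a two-phase algorithm, Ranking and Seeded Halving (Rank-SH), that ranks the arms with a convex program and lets highly ranked arms skip the early rounds of an elimination tournament. With no condition on $\theta_{\min}$, its error probability decays with the budget $T$ as $\exp\{-\Omega(T/((\log s+\phi^{-2})H(s)))\}$. Here $\phi^2$ is the compatibility constant of the design and $H(s)$ is the hardness parameter of the best $s$ arms. A matching lower bound shows that this exponent is minimax optimal up to a universal constant. Rank-SH also runs without knowing $s$, and we determine the cost of this on well-conditioned arm sets: the optimal uniform loss in the exponent is a factor $\Theta(\log\log d)$. Finally, we show that the trade-off between the pre-factor and the exponent in our non-asymptotic bound is unavoidable.

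## 1 Introduction

In a stochastic multi-armed bandit, an agent repeatedly pulls one of $K$ arms and observes a noisy reward. In a linear bandit (Auer, 2002), the mean reward of an arm is the inner product of a known $d$-dimensional vector with an unknown parameter $\theta^*$. *Best-arm identification* (BAI) with a *fixed budget* asks the agent to name the arm with the largest mean after $T$ pulls.

For unstructured arms, Audibert et al. (2010) and Karnin et al. (2013) give elimination algorithms, and Carpentier and Locatelli (2016) prove that a logarithmic factor in their error exponents is necessary. For linear bandits, Katz-Samuels et al. (2020) allocate pulls using Gaussian widths. Yang and Tan (2022) develop OD-LinBAI, which has the minimax optimal error probability $\exp\{-\Omega(T/((\log d)H(d)))\}$. Here $H(m)=\max_{2\le i\le m}i/\Delta_i^2$, and $\Delta_i$ is the gap of the $i$-th best arm. Zhu et al. (2022) adapt to the unknown dimension of a nested family of linear models, and Balagopalan et al. (2026) convert fixed-confidence algorithms into fixed-budget ones. Both results hold up to logarithmic factors.

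When $\theta^*$ has only $s\ll d$ non-zero entries, one hopes to replace $d$ by $s$. For regret minimization, Hao et al. (2020) and Jang et al. (2022) achieve this when the arms admit a well-conditioned design. Ahn et al. (2024) use large deviations to study Lasso-based selection of the best arm. The work closest to ours is by Yavas and Tan (2024), whose Lasso-OD algorithm estimates the support by the thresholded Lasso and then runs OD-LinBAI on it. Their main result (Theorem 3 and Corollary 1) bounds the error probability by

$$
O(K+d)\exp\left\{-\Omega\left(\frac{T}{\big(\log s+\frac{x_{\max}^2}{\phi^4\theta_{\min}^2}\big)H(s+s^2)}\right)\right\}.\tag{1}
$$

Here $\phi^2$ is the compatibility constant of the Gram matrix of the design, and $x_{\max}^2$ is its largest diagonal entry. Their variant PopArt-OD improves $H(s+s^2)$ to $H(s)$, but its bound also contains a term proportional to $\theta_{\min}^{-2}$. One tiny coefficient, even if it is irrelevant to the ranking of the arms, therefore makes both bounds vacuous. Both algorithms need $s$ and $\theta_{\min}$ as inputs. The accompanying lower bound is that of an agent who knows the support, so it does not measure the cost of not knowing it.

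This paper removes $\theta_{\min}$ from the problem and determines that cost.

**Contributions.**

1. We design Rank-SH, which never estimates the support. For arm vectors in $[-1,1]^d$ and every $s$-sparse $\theta^*$, its error probability as $T\to\infty$ is
$$
\exp\left\{-\Omega\left(\frac{T}{(\log s+\phi^{-2})H(s)}\right)\right\},\tag{2}
$$
with a universal constant (Theorem 3 and Corollary 1). The same algorithm satisfies (1) with $\theta_{\min}$ replaced by $1$.

2. We prove that (2) is minimax optimal jointly in $s$ and $\phi^2$ (Theorem 4). Not knowing the support thus adds $\phi^{-2}$ to the oracle factor $\log s$.

3. We give a version that knows neither $s$ nor $\phi^2$ (Corollary 2). On well-conditioned arm sets, one algorithm can attain an exponent of order $1/(L(s)H(s))$ for all $s$ and $d$ if and only if $\sum_i1/L(2^i)<\infty$ (Theorem 5). In particular, $L(s)=\log s$ is unattainable when $s$ is unknown.

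4. We prove that order $s^2\log d/(\phi^2\Delta_2^2)$ pulls can be necessary even for error probability $1/2$, although the exponent scales with $s$ (Theorem 6). Hence (2) cannot hold with a pre-factor polynomial in $K$ and $d$.

## 2 Problem Formulation

There are $K\ge2$ arms with known vectors $a(1),\dots,a(K)\in\mathbb R^d$. At time $t$, the agent chooses $A_t\in[K]$ based on the past and observes $y_t=\langle\theta^*,a(A_t)\rangle+\epsilon_t$. The noise variables are independent and satisfy $\mathbb E[e^{\lambda\epsilon_t}]\le e^{\lambda^2/2}$ for all $\lambda\in\mathbb R$. For the analysis, we label the means $\mu_k=\langle\theta^*,a(k)\rangle$ so that $\mu_1>\mu_2\ge\dots\ge\mu_K$, and we set $\Delta_k=\mu_1-\mu_k$.

After at most $T$ pulls, the agent outputs an arm $\hat I$. The *error exponent* of an algorithm on an instance is $\mathsf E=\liminf_{T\to\infty}-\frac1T\ln\mathbb P[\hat I\ne1]$. For an integer $m\ge2$, let

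$$
H(m)=\max_{2\le i\le\min\{m,K\}}\frac{i}{\Delta_i^2}.\tag{3}
$$

This is the parameter $H_{2,\mathrm{lin}}(m)$ of Yang and Tan (2022). Since the gaps are non-decreasing,

$$
H(m)\le H(m')\le\frac{m'}{m}H(m)\qquad\text{for }2\le m\le m'.\tag{4}
$$

**Notation:** We write $[n]=\{1,\dots,n\}$, $\|v\|_M^2=v^\top Mv$, and $v_S$ for the restriction of $v$ to the coordinates in $S$. A distribution $\nu$ on $[K]$ has Gram matrix $M(\nu)=\sum_k\nu_ka(k)a(k)^\top$. Following Hao et al. (2020), we set $C_{\min}=\max_\nu\sigma_{\min}(M(\nu))$, where $\sigma_{\min}$ is the smallest eigenvalue.

**Model assumptions:** Let $S^*$ be the support of $\theta^*$. An instance is *$s$-sparse* if $|S^*|\le s$. As in Yavas and Tan (2024), $|\mu_k|\le1$ for all $k$. We also take $\|a(k)\|_\infty\le1$, which can always be arranged by rescaling the arms and $\theta^*$. We assume no lower bound on the non-zero entries of $\theta^*$.

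## 3 Our Algorithm: Rank-SH

Phase 1 uses $T_1$ pulls to rank the arms. Phase 2 uses at most $T_2=T-T_1$ pulls on a tournament seeded by this ranking.

### 3.1 Motivation for Rank-SH

The first round of OD-LinBAI reduces $K$ arms to about $d/2$. Once so few arms remain, ordinary sequential halving attains the same order of exponent. To replace $d$ by $s$, it therefore suffices to find a list of about $s$ arms that contains the best one. This requires estimating the means to accuracy of order $\Delta_s$, and coefficients too small to affect that accuracy need not be detected.

Two difficulties arise. First, $\Delta_s$ is unknown, so one estimator must be accurate at all confidence levels. Second, the right length of the list depends on $T$, on the gaps, and on $s$. The two phases address these difficulties in turn.

### 3.2 Phase 1 (Ranking)

**Design matrix.** Phase 1 pulls any fixed sequence of $T_1$ arms and observes $y=X\theta^*+\epsilon$, where the rows of $X$ are the pulled arm vectors. Let $M=X^\top X/T_1$ and $x_{\max}^2=\max_jM_{jj}\le1$.

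When $T_1\ge2K$, a distribution $\nu$ can be rounded by pulling arm $k$ exactly $\lceil\nu_kT_1/2\rceil$ times and spending the remaining pulls in the support of $\nu$. This gives $M\succeq M(\nu)/2$. The default choice is the E-optimal design, which attains $C_{\min}$ and so gives $\sigma_{\min}(M)\ge C_{\min}/2$.

**Estimation.** For $B>0$, define the seminorm

$$
\Psi_B(z)=\max\{\langle v,z\rangle:\ \|v\|_1\le B,\ \|v\|_M^2\le B\}\tag{5}
$$

and the estimator

$$
\hat\theta_B\in\arg\min_{\theta\in\mathbb R^d}\ 2\|\theta\|_1+\Psi_B\big(X^\top(y-X\theta)/T_1\big).\tag{6}
$$

By duality, $\Psi_B(z)=\min_u\{B\|z-M^{1/2}u\|_\infty+\sqrt B\|u\|_2\}$, so (6) is a second-order cone program. The parameter $B$ is a guess for $16s/\phi^2$ and does not depend on a confidence level.

The estimator measures the residual through its correlations with the columns, like the Dantzig selector (Candès and Tao, 2007). Its loss is not squared, as in the square-root Lasso (Belloni et al., 2011) and the noise-blind decoders of Petersen and Jung (2022).

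Let $\mathrm{Top}(B,r)$ be the set of the $\min\{r,K\}$ arms with the largest values of $\langle\hat\theta_B,a(k)\rangle$. Ties are broken arbitrarily throughout.

### 3.3 Phase 2 (Seeded Halving)

Phase 2 modifies sequential halving (Karnin et al., 2013). Its rounds are numbered downward, $j=R,\dots,1$, and round $j$ receives a fraction $w_j$ of the budget. Besides the survivors of the previous round, round $j$ admits a set $\mathcal E_j$ of at most $2^j$ *seeds*, even if they were eliminated earlier.

An arm seeded in round $j$ only has to survive $j$ rounds. A single run thus hedges over all list lengths. Hyperband (Li et al., 2018) hedges over the number of arms by separate runs instead. The overall structure is also related to the selection and validation steps of Zhu et al. (2022).

### 3.4 Rank-SH Algorithm

**Algorithm 1 (Rank-SH).**

*Input:* budgets $T_1,T_2$; a design $X$; weights $w_1\ge\dots\ge w_R\ge0$ with sum at most $1$; sets $\mathcal B_1,\dots,\mathcal B_R\subset(0,\infty)$ with $1\le|\mathcal B_j|\le2^j$.

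1. Pull the arms of the design and compute $\hat\theta_B$ for each $B\in\bigcup_j\mathcal B_j$.
2. Set $r_j=\lfloor2^j/|\mathcal B_j|\rfloor$ and $\mathcal E_j=\bigcup_{B\in\mathcal B_j}\mathrm{Top}(B,r_j)$ for $j\in[R]$. Set $\mathcal W_{R+1}=\emptyset$.
3. For $j=R,\dots,1$:
   - Pull each arm in $\mathcal A_j=\mathcal W_{j+1}\cup\mathcal E_j$ exactly $t_j=\lfloor w_jT_2/2^{j+1}\rfloor$ times.
   - Let $\mathcal W_j$ be the $\min\{2^{j-1},|\mathcal A_j|\}$ arms of $\mathcal A_j$ with the largest sample means in this round. If $t_j=0$, all sample means are taken to be zero.

*Output:* the only arm $\hat I$ in $\mathcal W_1$.

Since $|\mathcal A_j|\le2^{j+1}$, phase 2 uses at most $T_2$ pulls.

## 4 Main Results

We analyze the two phases, combine them, and then give the lower bounds.

### 4.1 The Ranking Estimator

For $S\subseteq[d]$, let $\mathbb C(S)=\{v:\|v_{S^c}\|_1\le3\|v_S\|_1\}$.

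**Definition 1** (Compatibility constant; van de Geer and Bühlmann, 2009).
$$
\phi^2(M,S)=\min_{v\in\mathbb C(S)\setminus\{0\}}\frac{|S|\,\|v\|_M^2}{\|v_S\|_1^2},\qquad\phi^2(M,s)=\min_{|S|=s}\phi^2(M,S).
$$

Our only condition on the design is that $D^*=|S^*|/\phi^2(M,S^*)$ is finite. This is the smallest number such that $\|v_{S^*}\|_1^2\le D^*\|v\|_M^2$ on $\mathbb C(S^*)$. It can only grow if $S^*$ is enlarged. Testing with a coordinate vector and using the Cauchy–Schwarz inequality, we obtain for $s$-sparse instances

$$
1\le\frac1{x_{\max}^2}\le D^*\le\frac{s}{\phi^2(M,s)}\le\frac{s}{\sigma_{\min}(M)}.\tag{7}
$$

**Theorem 1.** *If $B\ge16D^*$, then for every $t>0$ and every integer $q\ge1$,*
$$
\mathbb P\big[\|\hat\theta_B-\theta^*\|_1\ge t\big]\le(2d)^q\exp\left\{-\frac{T_1t^2}{32(B+B^2x_{\max}^2/q)}\right\}.\tag{8}
$$

The estimator depends on neither $t$ nor $q$. For $q=1$, (8) has the order of the usual bound for a Lasso tuned to the accuracy $t$. For $q\ge Bx_{\max}^2$, the denominator is linear in $B$ rather than quadratic, which is what replaces $s+s^2$ by $s$. The proof is in Appendix A.

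### 4.2 Seeded Halving

**Theorem 2.** *For every $j\in[R]$,*
$$
\mathbb P\big[1\in\mathcal E_j,\ \hat I\ne1\big]\le22j\exp\left\{-\frac{w_jT_2}{32H(2^j)}\right\}.
$$

The proof, in Appendix B, adapts the counting argument of Karnin et al. (2013).

### 4.3 Upper Bound on the Error Probability of Rank-SH

**Theorem 3.** *Let $j\in[R]$, let $B\in\mathcal B_j$ satisfy $B\ge16D^*$, and let $q\ge1$ be an integer. If $r_j<K$, the output of Algorithm 1 satisfies*
$$
\mathbb P[\hat I\ne1]\le(2d)^q\exp\left\{-\frac{T_1\Delta_{r_j+1}^2}{128(B+B^2x_{\max}^2/q)}\right\}+22j\exp\left\{-\frac{w_jT_2}{32H(2^j)}\right\}.\tag{9}
$$
*If $r_j\ge K$, then (9) holds without its first term and with no condition on $\mathcal B_j$.*

*Proof.* We have $\mathbb P[\hat I\ne1]\le\mathbb P[1\notin\mathcal E_j]+\mathbb P[1\in\mathcal E_j,\hat I\ne1]$, and Theorem 2 bounds the second term. If $r_j\ge K$, every arm is in $\mathcal E_j$.

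Otherwise, $1\notin\mathcal E_j$ implies that $\mathrm{Top}(B,r_j)$ consists of $r_j$ suboptimal arms. One of them has index $k\ge r_j+1$, and $\langle\hat\theta_B,a(k)-a(1)\rangle\ge0$. Therefore
$$
\Delta_{r_j+1}\le\Delta_k\le\langle\hat\theta_B-\theta^*,a(k)-a(1)\rangle\le2\|\hat\theta_B-\theta^*\|_1.
$$
Theorem 1 with $t=\Delta_{r_j+1}/2$ gives the first term. ∎

In the next two corollaries, $T\ge2$, $T_1=\lceil T/2\rceil$, and $T_2=\lfloor T/2\rfloor$. Both are proved in Appendix C.

**Corollary 1** (Known sparsity). *Suppose that the agent knows a number $D\ge D^*$, such as one of the bounds in (7). Set $R=\lceil\log_2(D+D^2)\rceil$, $w_j=1/R$, and $\mathcal B_j=\{16D\}$. Then, simultaneously for all integers $m\ge2$ and $q\ge1$,*
$$
\mathbb P[\hat I\ne1]\le\big((2d)^q+22R\big)\exp\left\{-\frac{2^{-16}\,T}{\Big(R+\frac Dm+\frac{D^2x_{\max}^2}{qm}\Big)H(m)}\right\}.\tag{10}
$$

To compare with (1), let $s\ge2$, $\phi^2=\phi^2(M,s)$, and $D=s/\phi^2$. Averaging $\|v\|_M^2$ over sign vectors on a set of size $s$ shows that $\phi^2\le x_{\max}^2$.

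- The choice $m=s$, $q=\lceil Dx_{\max}^2\rceil$ gives (2).
- The choice $m=s+s^2$, $q=1$ gives (1) with $\theta_{\min}$ replaced by $1$ and with the pre-factor $2d+22R$, which does not involve $K$.

The improvement is not confined to weak signals. If $|S^*|=s$, then $s^2\theta_{\min}^2\le\|\theta^*\|_1^2\le D\|\theta^*\|_M^2\le s/\phi^2$, because $|\mu_k|\le1$. The term $x_{\max}^2/(\phi^4\theta_{\min}^2)$ in (1) is therefore always at least $s$. When $\phi^2$ is bounded away from zero, (2) improves the exponent in (1) by a factor $\Omega(s/\log s)$ on every instance.

**Remark 1.** On poorly conditioned designs with strong signals, support recovery can give a better bound. That bound can be retained without knowing $\theta_{\min}$. Take $B=16s/\phi^2$. The $s$ largest coordinates of $\hat\theta_B$ in magnitude contain $S^*$ whenever $\|\hat\theta_B-\theta^*\|_1<\theta_{\min}$. By (7) and (8), this fails with probability at most $2d\exp\{-T_1\theta_{\min}^2/(34B^2x_{\max}^2)\}$. For the same design, the phase-1 exponent in Theorem 3 of Yavas and Tan (2024) is at most $17$ times larger.

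Now divide the budget equally among phase 1, phase 2, OD-LinBAI on these $s$ coordinates, and a comparison of the two outputs by their sample means. The error probability is at most the smaller of the two error probabilities plus $\exp\{-\lfloor T/8\rfloor\Delta_2^2/4\}$.

**Corollary 2** (Unknown sparsity). *Fix $w_1\ge w_2\ge\dots\ge0$ with sum at most $1$. Let $R$ be the smallest positive integer with $\lfloor2^R/R\rfloor\ge K$, and set $\mathcal B_j=\{2^{i+4}:i\in[j]\}$. Then, for all positive integers $q$ and $j$ with $2^j\ge D^*+(D^*)^2x_{\max}^2/q$,*
$$
\mathbb P[\hat I\ne1]\le\big((2d)^q+22j\big)\exp\left\{-\frac{2^{-18}\,w_jT}{H(2^j)}\right\}.\tag{11}
$$

This version solves $O(\log K)$ cone programs and uses no information about $\theta^*$ or $\phi^2$. For example, take $w_j=1/\log_2(j+1)-1/\log_2(j+2)$. When $\phi^2$ is bounded away from zero, (4) and (11) give $\mathsf E=\Omega\big(1/((\log s)(\log\log s)^2H(s))\big)$.

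### 4.4 Lower Bounds

The lower bounds use standard Gaussian noise and apply to all adaptive, randomized algorithms. All the instances satisfy the assumptions of Section 2.

**Theorem 4.** *Let $s,m\ge2$ be integers, $\kappa\in(0,1]$, $d\ge2s^2/\kappa$, and $h\ge64\max\{d^2,m\}$. There are an arm set with $C_{\min}\ge\kappa$ and a finite family of $s$-sparse instances on it, each with $H(m)\le h$, such that for every $T$ and every algorithm, some instance in the family has*
$$
\mathbb P[\hat I\ne1]\ge\frac14\exp\left\{-\frac{82\,T}{\big(\log_2\frac s\kappa+\frac{s}{\kappa m}\big)h}\right\}.\tag{12}
$$

Conversely, if $C_{\min}\ge\kappa$ and $T\ge4K$, Corollary 1 applies to the default design with $D=2s/\kappa$ and $q=\lceil D\rceil$. The minimax exponent over $s$-sparse instances with $C_{\min}\ge\kappa$ and $H(m)\le h$ is therefore
$$
\Theta\left(\frac1{\big(\log\frac s\kappa+\frac s{\kappa m}\big)h}\right),
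$$
with universal constants. For $m=s$, this is $\Theta(1/((\log s+1/\kappa)h))$, so (2) is optimal.

We next determine the cost of not knowing $s$. Let $L$ be positive and non-decreasing on $\{2,\dots,d\}$. Call an algorithm *$\alpha$-adaptive* on an arm set if $\mathsf E\ge\alpha/(L(s)H(s))$ for every $s\in\{2,\dots,d\}$ and every $s$-sparse instance.

**Theorem 5.** *Let $d\ge8$, $\kappa\in(0,1]$, and $\Sigma=\sum_{i=1}^{\lfloor\log_2d\rfloor}1/L(2^i)$.*

*(a) With suitable weights, Rank-SH is $(c_\kappa/\Sigma)$-adaptive on every arm set with $C_{\min}\ge\kappa$, where $c_\kappa>0$ depends only on $\kappa$.*

*(b) There is an arm set with $C_{\min}\ge1$ on which no algorithm is $\alpha$-adaptive for any $\alpha>100/\Sigma$.*

A dimension-free $\alpha$ therefore exists exactly when $\sum_{i\ge1}1/L(2^i)$ converges. For the known-sparsity rate $L(s)=\log_2s$, the best $\alpha$ is $\Theta(1/\log\log d)$ for fixed $\kappa$. Theorems 4 and 5 are proved in Appendix D.

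Theorem 4 accounts for the first two terms in the denominator of (10). The last result accounts for the third.

**Theorem 6.** *There is a universal constant $d_0$ with the following property. Let $s\ge1$, $\kappa\in(0,1/8]$, and $d\ge\max\{d_0,(s/\kappa)^{16}\}$. There is a set of $K\le d$ arms such that:*

*(a) some distribution $\nu$, supported on arms with entries $\pm\sqrt{2\kappa}$, has $\phi^2(M(\nu),s)\ge\kappa$;*

*(b) for every $\Delta\in(0,1/2]$, every algorithm with budget $T\le2^{-10}s^2\ln d/(\kappa\Delta^2)$ errs with probability at least $1/2$ on some $s$-sparse instance with $\Delta_2\ge\Delta$.*

Suppose that a bound $F\exp\{-T/(\Gamma H(m))\}$ holds on this arm set for all $s$-sparse instances and all $T\ge T_0$, where $F$, $\Gamma$, and $T_0$ do not depend on $\theta^*$ or $T$. Using $H(m)\le m/\Delta^2$ and letting $\Delta\to0$ gives
$$
\Gamma\ge\frac{2^{-10}s^2\ln d}{\kappa m\ln(2F)}.
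$$
A pre-factor $F=(Kd)^{O(q)}$ thus forces $\Gamma=\Omega(s^2/(\kappa qm))$. For the rounded version of $\nu$, the third term in (10) is $8s^2/(\kappa qm)$, which matches. In particular, without a condition on $\theta_{\min}$, a polynomial pre-factor and $\Gamma=O(\log s)$ together require $m=\Omega(s^2/\log s)$. The proof is in Appendix E.

## 5 Conclusion

Ranking arms instead of selecting variables removes the minimum signal assumption from fixed-budget BAI in sparse linear bandits. It attains the minimax exponent when $s$ is known and, on well-conditioned arm sets, the optimal cost of adaptation when it is not.

Our results are theoretical, and we have not optimized the numerical constants. The lower bounds are worst-case over arm sets, so the optimal exponent for a given arm set remains open. The third term in (10) is tight when $x_{\max}^2$ and $\phi^2$ have the same order. Appendix F removes this restriction with a combinatorial estimator, and we do not know whether an efficient one can do the same.

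## Appendix A: Proof of Theorem 1

Write $n=T_1$, $S=S^*$, and $\xi=X^\top\epsilon/n$.

**Lemma 1.** *If $B\ge16D^*$, then $\|\hat\theta_B-\theta^*\|_1\le2\Psi_B(\xi)$.*

*Proof.* Let $u=\hat\theta_B-\theta^*$, and assume $u\ne0$. Optimality in (6) gives
$$
2\|\theta^*+u\|_1+\Psi_B(\xi-Mu)\le2\|\theta^*\|_1+\Psi_B(\xi).
$$
The triangle inequalities for $\|\cdot\|_1$ and $\Psi_B$ then yield
$$
2\|u_{S^c}\|_1-2\|u_S\|_1+\Psi_B(Mu)\le2\Psi_B(\xi).\tag{13}
$$
If $u\notin\mathbb C(S)$, then $2\|u_{S^c}\|_1-2\|u_S\|_1\ge\|u\|_1$, and the claim follows.

If $u\in\mathbb C(S)$, then
$$
0<\|u\|_1\le4\|u_S\|_1\le4\sqrt{D^*}\|u\|_M\le\sqrt B\|u\|_M.
$$
Hence $v=\sqrt B\,u/\|u\|_M$ is feasible in (5), and $\Psi_B(Mu)\ge\sqrt B\|u\|_M\ge4\|u_S\|_1$. The left side of (13) is then at least $2\|u\|_1$. ∎

For $J\subseteq[d]$, let $\Pi_J$ be the orthogonal projection onto the span of the columns $X_j$, $j\in J$. Set $Z_q=\max_{1\le|J|\le q}\|\Pi_J\epsilon\|_2$. The next lemma splits the noise into a prediction-norm part and an $\ell_1$ part, as Bellec et al. (2018) do. We obtain the split by orthogonal greedy approximation (see Barron et al., 2008).

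**Lemma 2.** *For every integer $q\ge1$ and every $z>0$,*
$$
\Psi_B(\xi)\le\frac{Z_q}{\sqrt n}\left(\sqrt B+\frac{Bx_{\max}}{\sqrt q}\right)\qquad\text{and}\qquad\mathbb P[Z_q^2\ge z]\le(2d)^qe^{-z/4}.
$$

*Proof.* Let $J_0=\emptyset$. For $i=0,\dots,q-1$, let $e_i=\epsilon-\Pi_{J_i}\epsilon$, choose $j_i$ to maximize $|\langle X_j,e_i\rangle|$, and set $J_{i+1}=J_i\cup\{j_i\}$. The column $X_{j_i}$ lies in the range of $\Pi_{J_{i+1}}$ and has norm at most $\sqrt n\,x_{\max}$. Therefore
$$
\|X^\top e_i\|_\infty=|\langle X_{j_i},\Pi_{J_{i+1}}e_i\rangle|\le\sqrt n\,x_{\max}\|(\Pi_{J_{i+1}}-\Pi_{J_i})\epsilon\|_2.
$$
The $q$ vectors $(\Pi_{J_{i+1}}-\Pi_{J_i})\epsilon$ are orthogonal and sum to $\Pi_{J_q}\epsilon$. One of them thus has norm at most $Z_q/\sqrt q$. For that $i$ and any $v$,
$$
n\langle v,\xi\rangle=\langle Xv,\Pi_{J_i}\epsilon\rangle+\langle v,X^\top e_i\rangle\le\sqrt n\,\|v\|_MZ_q+\sqrt n\,x_{\max}\|v\|_1\frac{Z_q}{\sqrt q}.
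$$
This proves the first claim.

For the second, let $g\sim\mathcal N(0,I_n)$ be independent of $\epsilon$. For fixed $J$ with $|J|\le q$,
$$
\mathbb E\,e^{\|\Pi_J\epsilon\|_2^2/4}=\mathbb E\,e^{\langle\Pi_Jg,\epsilon\rangle/\sqrt2}\le\mathbb E\,e^{\|\Pi_Jg\|_2^2/4}\le2^{q/2}.
$$
Apply Markov's inequality and a union bound over at most $d^q$ sets $J$. ∎

Lemmas 1 and 2 give $\|\hat\theta_B-\theta^*\|_1^2\le8Z_q^2(B+B^2x_{\max}^2/q)/n$. The tail bound for $Z_q$ now yields (8). ∎

## Appendix B: Proof of Theorem 2

If $1\in\mathcal E_j$ and $\hat I\ne1$, then $1\in\mathcal A_i\setminus\mathcal W_i$ for some $i\le j$. Fix $i$, and condition on a history before round $i$ for which $1\in\mathcal A_i$. Let $k=\lceil2^{i-2}\rceil+1$, so that $2\le k\le2^{i-1}+1\le2^i$.

Arm 1 is eliminated only if at least $2^{i-1}$ other arms of $\mathcal A_i$ have sample means at least as large as its own. We may therefore assume $K\ge k$. At most $k-2$ of these arms have index below $k$, so at least $2^{i-1}-k+2\ge2^{i-2}$ have index at least $k$.

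By subgaussianity, a given arm of index at least $k$ matches or beats arm 1 with probability at most $e^{-t_i\Delta_k^2/4}$. Since $|\mathcal A_i|\le2^{i+1}$, Markov's inequality bounds the probability of elimination by $8e^{-t_i\Delta_k^2/4}$.

Now use $t_i\ge w_iT_2/2^{i+1}-1$, $\Delta_k\le2$, and $\Delta_k^2\ge2^{i-2}/H(2^i)$. We obtain
$$
8e^{-t_i\Delta_k^2/4}\le8e\cdot\exp\left\{-\frac{w_iT_2}{32H(2^i)}\right\}\le22\exp\left\{-\frac{w_jT_2}{32H(2^j)}\right\}.
$$
Summing over $i\le j$ completes the proof. ∎

## Appendix C: Proofs of Corollaries 1 and 2

We use $T_1\ge T/2$ and $T_2\ge T/3$.

*Proof of Corollary 1.* Let $D_q=D+D^2x_{\max}^2/q$, and note that $D_q\le2^R$. Apply Theorem 3 with $j=\min\{R,\lceil\log_2m\rceil\}$, $B=16D$, and $r_j=2^j$.

Since $2^j\le2m$, (4) gives $H(2^j)\le2H(m)$. The second exponent in (9) is thus at least $T/(192RH(m))$.

If $r_j<K$, let $m'=\min\{m,2^j\}$, which equals $m$ or $2^R$. Then $\Delta_{r_j+1}^2\ge\Delta_{m'}^2\ge m'/H(m)$ and $D_q/m'\le R+D_q/m$. The first exponent in (9) is at least
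$$
\frac{T_1\Delta_{r_j+1}^2}{2^{15}D_q}\ge\frac{2^{-16}\,T}{(R+D_q/m)H(m)}.
$$
Adding the two terms gives (10). ∎

*Proof of Corollary 2.* If $j\ge R$, apply Theorem 3 to round $R$, where $r_R\ge K$. Then use $w_R\ge w_j$ and $H(2^R)\le H(2^j)$.

If $j<R$, then $r_j=\lfloor2^j/j\rfloor<K$. Since $1\le D^*\le2^j$, the set $\mathcal B_j$ contains some $B\in[16D^*,32D^*]$. For this $B$, we have $128(B+B^2x_{\max}^2/q)\le2^{17}2^j$.

The integer $k=\lceil2^j/j\rceil$ satisfies $2\le k\le\min\{r_j+1,2^j\}$. Also $w_j\le1/j$, because the weights are non-increasing and sum to at most $1$. Hence
$$
\Delta_{r_j+1}^2\ge\frac{k}{H(2^j)}\ge\frac{w_j2^j}{H(2^j)}.
$$
Substituting these bounds in (9) gives (11). ∎

## Appendix D: Proofs of Theorems 4 and 5

We combine the arm-flipping argument of Carpentier and Locatelli (2016) with informative but suboptimal arms, as used by Hao et al. (2020). The informative arms must be well conditioned while revealing little about any single flip.

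**Construction.** Fix $\kappa\in(0,1]$. For $j\in[J]$, fix $\delta_j\in(0,1/4]$ and positive integers $N_j,b_j$ with $1+\sum_jN_jb_j^2\le d$. Reserve the first coordinate. Partition the others into $N_j$ *level-$j$ blocks* of size $b_j^2$ for each $j$, together with leftover blocks of size one. There are three kinds of arms.

- The *reference arm* is the zero vector.
- Each level-$j$ block has one *level-$j$ arm*. It equals $-2\delta_j$ in the first coordinate, $1$ on its block, and $0$ elsewhere.
- The *probes* are the vectors $(-1,\sqrt\kappa\,\sigma)$, where $\sigma\in\{\pm1\}^{d-1}$ sums to $\pm b$ on every block of size $b^2$. Such $\sigma$ exist because $b^2\equiv b\pmod2$.

For a uniformly random admissible $\sigma$, different blocks are independent and have mean zero. Within a block, the signs are exchangeable and their squared sum equals the block size, so they are uncorrelated. The uniform distribution on the probes thus has Gram matrix $\mathrm{diag}(1,\kappa I)$.

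By Carathéodory's theorem, a distribution on at most $d^2$ probes has the same Gram matrix. We keep only those probes. Then $C_{\min}\ge\kappa$ and $K\le2d^2$.

The *base instance* has parameter $(1/2,0,\dots,0)$. The reference arm is then best, with mean $0$. Level-$j$ arms have mean $-\delta_j$, and probes have mean $-1/2$.

A *level-$j$ instance* adds $2\delta_j/b_j^2$ to each coordinate of one level-$j$ block, so it is $(b_j^2+1)$-sparse. The arm of that block becomes best, with mean $\delta_j$. Each probe mean changes by $\pm2\delta_j\sqrt\kappa/b_j$, and no other mean changes. In all these instances, the means lie in $[-1,1]$ and the probes have gaps of at least $1/4$.

**Change of measure.** Let $\mathsf P,\mathsf P'$ be the laws of the history under unit-variance Gaussian rewards with means $\mu,\mu'$, and let $n_k$ count the pulls of arm $k$. For every event $A$,
$$
\mathsf P(A)+\mathsf P'(A^c)\ge\tfrac12\exp\Big\{-\tfrac12\sum_k\mathbb E_{\mathsf P}[n_k](\mu_k-\mu'_k)^2\Big\}
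$$
(Lattimore and Szepesvári, 2020, Theorem 14.2 and Lemma 15.1).

Let $p_jT$ be the expected number of pulls of level-$j$ arms under the base instance, so that $\sum_jp_j\le1$. Some level-$j$ arm receives at most $p_jT/N_j$ pulls in expectation. Compare its instance with the base instance, taking $A$ to be the event that the output is not the reference arm. The largest error probability $\mathrm{err}_j$ over the base and level-$j$ instances satisfies
$$
\mathrm{err}_j\ge\frac14\exp\left\{-2\delta_j^2T\left(\frac{p_j}{N_j}+\frac\kappa{b_j^2}\right)\right\}.\tag{14}
$$

**Geometric levels.** For $h\ge64d^2$, take $N_j=2^j$ and $\delta_j^2=2^{j+1}/h$. Then $\delta_j\le1/4$, and (14) becomes
$$
\mathrm{err}_j\ge\frac14\exp\left\{-\frac{4T}h\left(p_j+\frac{2^j\kappa}{b_j^2}\right)\right\}.\tag{15}
$$
We claim that every instance has $H(K)\le h$. Fix $l\in[J]$. In a level-$j$ instance with $j\ge l$, only the best arm has a gap below $\delta_l$. In any other instance, only the reference arm and the arms of levels below $l$ can have such a gap. In both cases there are at most $2^l-1$ such arms, including the best one.

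Hence $i/\Delta_i^2\le2^{l+1}/\delta_l^2=h$ for $2^l\le i<2^{l+1}$. For $i\ge2^{J+1}$, the best $i$ arms include a probe, so $i/\Delta_i^2\le16K\le h$. This proves the claim.

*Proof of Theorem 4.* Let $\rho=s/\kappa\ge2$, and let every $b_j$ equal $b=\lfloor\sqrt{s-1}\rfloor$. Then $b^2+1\le s\le4b^2$, so all instances are $s$-sparse and $\kappa/b^2\le4/\rho$. We use two constructions. Each has $\sum_jN_j\le2\rho$ and therefore fits in dimension $d\ge2s\rho$.

First take geometric levels with $J=\lfloor\log_2\rho\rfloor\ge\frac12\log_2\rho$. Then $\sum_j(p_j+2^j\kappa/b^2)\le9$. By (15), some $j$ has $\mathrm{err}_j\ge\frac14\exp\{-72T/(h\log_2\rho)\}$.

Next take $J=1$, $N_1=\lceil\rho\rceil$, and $\delta_1^2=m/h$. All suboptimal arms have gaps of at least $\delta_1$, so $H(m)\le h$. By (14), $\mathrm{err}_1\ge\frac14\exp\{-10Tm/(h\rho)\}$.

Choose the construction with the larger lower bound. Since
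$$
\min\left\{\frac{72}{\log_2\rho},\frac{10}{\rho/m}\right\}\le\frac{82}{\log_2\rho+\rho/m},
$$
we obtain (12). ∎

*Proof of Theorem 5.* (a) Let $j_0=\lceil\log_2(8/\kappa)\rceil$. Use Corollary 2 with the default design and
$$
w_j=\frac1{(j_0+1)\,\Sigma\,L(2^{\max\{j-j_0,1\}})}\qquad\text{for }j\le j_0+\lfloor\log_2d\rfloor.
$$
Set $w_j=0$ for larger $j$. These weights are non-increasing, and they sum to at most $1$ because $1/L(2)\le\Sigma$.

For an $s$-sparse instance and $T\ge4K$, we have $D^*\le2s/\kappa$. Take $q=\lceil2s/\kappa\rceil$ and $j=j_0+\lfloor\log_2s\rfloor$. Then $4s/\kappa\le2^j\le16s/\kappa$, so (11) applies. Moreover, $w_j\ge1/((j_0+1)\Sigma L(s))$, and (4) gives $H(2^j)\le16H(s)/\kappa$. This proves (a) with $c_\kappa=2^{-22}\kappa/(j_0+1)$.

(b) Take geometric levels with $\kappa=1$, $J=\lfloor\log_8d\rfloor$, $b_j=2^{j-1}$, and $h=64d^2$. They fit because $1+\sum_{j\le J}2^j4^{j-1}\le8^J$. The base and level-$j$ instances are $2^{2j-1}$-sparse, and there are finitely many of them. For an $\alpha$-adaptive algorithm, (15) therefore implies
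$$
\frac{\alpha}{L(2^{2j-1})}\le h\liminf_{T\to\infty}\frac{-\ln\mathrm{err}_j}T\le4\liminf_{T\to\infty}\big(p_j+2^{2-j}\big).
$$
Summing over $j$ gives $\alpha\sum_{j\le J}1/L(2^{2j-1})\le20$.

Finally, $\lfloor\log_2d\rfloor\le5J$, and each $i\in\{5j-4,\dots,5j\}$ satisfies $i\ge2j-1$. Hence $\Sigma\le5\sum_{j\le J}1/L(2^{2j-1})\le100/\alpha$. ∎

## Appendix E: Proof of Theorem 6

The rate $s^2\log d$ is familiar from estimating the sum of a sparse vector (Collier et al., 2017), and Jang et al. (2022) prove a related regret lower bound. Here we need a construction that withstands adaptive sampling and has all gaps at least $\Delta$. We hide the best arm among about $s^2\ln d/\kappa$ candidates and show that the informative arms do not locate it.

**Step 1: the arm set.** Let
$$
N=\lceil s^2\ln d/\kappa\rceil,\qquad P=\lceil2^{13}s^2\ln d\rceil,\qquad n=\lfloor d/(Ns)\rfloor.
$$
Since $s\le s/\kappa\le d^{1/16}$, both $N$ and $P$ are $O(d^{1/8}\ln d)$. For $d_0$ large enough, we have $N\ge16$, $N+P\le d$, and $n\ge d^{3/4}$.

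Choose disjoint *cells* $C_{i,l}\subset[d]$ of size $n$, for $i\in[N]$ and $l\in[s]$. Let $\pi$ be the uniform distribution on $\{\pm1\}^P$. We claim that there are $g_1,\dots,g_d\in\{\pm1\}^P$ such that:

- (P1) $|\langle g_u,g_v\rangle|\le P/(32s)$ for all $u\ne v$;
- (P2) $\big|\frac1n|\{u\in C:g_u\in U\}|-\pi(U)\big|\le d^{-1/4}$ for every cell $C$ and every set $U=\{g:\langle g,Y\rangle>c\}$ with $Y\in\mathbb R^P$ and $c\in\mathbb R$.

Draw the $g_u$ independently from $\pi$. By Hoeffding's inequality, (P1) fails with probability at most $d^2e^{-P/(2048s^2)}\le d^{-2}$.

For (P2), we use the Vapnik–Chervonenkis inequality (Devroye et al., 1996, Theorem 12.5, with Sauer's lemma). For a class of VC dimension $V$ and $n$ independent samples, some empirical frequency deviates from its probability by more than $\varepsilon$ with probability at most $8(n+1)^Ve^{-n\varepsilon^2/32}$. Halfspaces in $\mathbb R^P$ have $V=P+1$. Thus (P2) fails with probability at most $8d(d+1)^{P+1}e^{-\sqrt d/32}$, which tends to zero. The claim follows.

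The arm set has $N$ *candidates* and $P$ *probes*. Candidate $i$ is the indicator vector of $\bigcup_lC_{i,l}$. The probes are the rows of the $P\times d$ matrix $\sqrt{2\kappa}\,[g_1,\dots,g_d]$.

Let $\nu$ be uniform on the probes. For $|S|=s$ and $v\in\mathbb C(S)$, we have $\|v\|_1\le4\|v_S\|_1$, so (P1) gives
$$
\|v\|_{M(\nu)}^2\ge2\kappa\left(\|v\|_2^2-\frac{\|v\|_1^2}{32s}\right)\ge\frac{\kappa\|v_S\|_1^2}s.
$$
This proves (a).

For $i\in[N]$ and $z\in C_{i,1}\times\dots\times C_{i,s}$, let $\theta^z$ equal $2\Delta/s$ in coordinates $z_1,\dots,z_s$ and zero elsewhere. Under $\theta^z$, candidate $i$ has mean $2\Delta$ and the other candidates have mean zero. The vector of probe means is
$$
x(z)=\beta\sum_{l=1}^sg_{z_l},\qquad\beta=\frac{2\Delta\sqrt{2\kappa}}s.
$$
Its entries have magnitude at most $\Delta$, since $\kappa\le1/8$. Thus $\Delta_2\ge\Delta$. The assumed bound on $T$ gives $e^{\beta^2T}\le d^{1/16}$.

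**Step 2: the probes hide the cell.** Fix an algorithm. For $x\in\mathbb R^P$, let $\mathsf P_x$ be the law of the history and output in an auxiliary Gaussian bandit whose probes have means $x$ and whose candidates all have mean zero. We claim that, for every $x$ and every cell $C$,
$$
\mathrm{TV}\left(\frac1n\sum_{u\in C}\mathsf P_{x+\beta g_u},\ \mathbb E_{g\sim\pi}\mathsf P_{x+\beta g}\right)\le2d^{-3/32}.\tag{16}
$$
The proof truncates a likelihood ratio, as in channel resolvability (Han and Verdú, 1993). Let $\tau\le T$ be the total number of probe pulls, and let $Y_r$ be the sum of $y_t-x_r$ over the pulls of probe $r$. For $g\in\{\pm1\}^P$,
$$
\Lambda(g)=\frac{d\mathsf P_{x+\beta g}}{d\mathsf P_x}=\exp\{\beta\langle g,Y\rangle-\beta^2\tau/2\}.
$$
Since $\Lambda(g)^2=e^{\beta^2\tau}\,d\mathsf P_{x+2\beta g}/d\mathsf P_x$, we have $\mathbb E_{\mathsf P_x}[\Lambda(g)^2]\le d^{1/16}$. With $\ell=d^{5/32}$, it follows that
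$$
\mathbb E_{\mathsf P_x}[(\Lambda(g)-\ell)_+]\le d^{1/16}/\ell=d^{-3/32}.
$$
For each fixed history and each $c>0$, the set $\{g:\Lambda(g)>c\}$ has the form in (P2). Integrating (P2) over $c\in(0,\ell)$ gives, for every history,
$$
\left|\frac1n\sum_{u\in C}\min\{\Lambda(g_u),\ell\}-\mathbb E_{g\sim\pi}\min\{\Lambda(g),\ell\}\right|\le\ell d^{-1/4}=d^{-3/32}.
$$
The two mixture densities therefore differ by at most $3d^{-3/32}$ in $L^1(\mathsf P_x)$. This proves (16).

Let $\mathsf Q_i$ be the average of $\mathsf P_{x(z)}$ over $z\in C_{i,1}\times\dots\times C_{i,s}$. Let $\mathsf Q$ be the average of $\mathsf P_{\beta(g'_1+\dots+g'_s)}$ over independent $g'_l\sim\pi$. Note that $\mathsf Q$ does not depend on $i$.

Replace the independent summands $g_{z_l}$ by $g'_l$ one at a time. At each step, condition on the other $s-1$ summands and apply (16). For $d_0$ large enough, this gives
$$
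\mathrm{TV}(\mathsf Q_i,\mathsf Q)\le2sd^{-3/32}\le2d^{-1/32}\le1/8\qquad\text{for all }i.\tag{17}
$$

**Step 3: some candidate is rarely pulled.** Let $n_i$ count the pulls of candidate $i$. Let $F_i$ be the event that $n_i\le16T/N$ and the output is not candidate $i$. In every history, at most $N/16+1\le N/8$ of the events $F_i$ fail. Hence some $i$ has $\mathsf Q(F_i)\ge7/8$. By (17), some $z\in C_{i,1}\times\dots\times C_{i,s}$ has $\mathsf P_{x(z)}(F_i)\ge3/4$.

Let $\mathsf P'$ be the law under the linear instance $\theta^z$. It differs from $\mathsf P_{x(z)}$ only in that candidate $i$ has mean $2\Delta$. Put $\Lambda'=d\mathsf P_{x(z)}/d\mathsf P'$. As in Step 2, $(\Lambda')^2$ equals $e^{4\Delta^2n_i}$ times a probability density with respect to $\mathsf P'$. On $F_i$, we have $4\Delta^2n_i\le64\Delta^2T/N\le1/16$. The Cauchy–Schwarz inequality gives
$$
\frac9{16}\le\big(\mathbb E_{\mathsf P'}[\Lambda'1_{F_i}]\big)^2\le\mathbb E_{\mathsf P'}[(\Lambda')^21_{F_i}]\,\mathsf P'(F_i)\le e^{1/16}\,\mathsf P'(F_i).
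$$
Thus $\mathsf P'(F_i)\ge1/2$. Under $\theta^z$, the algorithm errs on $F_i$, which proves (b). ∎

## Appendix F: A Variant for Arbitrary Arm Sets

If computation is not a concern, the compatibility condition can be dropped. Let $G$ be the smallest number such that $\langle a(k),v\rangle^2\le G\|v\|_M^2$ for all arms $k$ and all $2s$-sparse $v$. Since $\|v\|_M^2$ is an average of the terms $\langle a(k),v\rangle^2$, we have $G\ge1$.

A $2s$-sparse $v$ whose $s$ largest coordinates form $S$ lies in $\mathbb C(S)$ and has $\|v\|_1\le2\|v_S\|_1$. Hence $G\le4s/\phi^2(M,s)$.

Moreover, by Kiefer and Wolfowitz (1960), every arm set has a distribution $\nu$ with $\langle a(k),v\rangle^2\le d\|v\|_{M(\nu)}^2$ for all $k$ and $v$. Rounding this distribution gives $G\le2d$.

**Theorem 7.** *Let $T\ge2$ and $G<\infty$. In Algorithm 1, let $\mathcal E_j$ be the top $\min\{2^j,K\}$ arms under $\hat\theta\in\arg\min_{\|\theta\|_0\le s}\|y-X\theta\|_2$. Set $T_1=\lceil T/2\rceil$, $R=\lceil\log_2(G+sG)\rceil$, and $w_j=1/R$. For every $s$-sparse instance and all integers $m\ge2$ and $q\ge1$,*
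$$
\mathbb P[\hat I\ne1]\le\big((2d)^q+22R\big)\exp\left\{-\frac{2^{-16}\,T}{\big(R+\frac Gm+\frac{sG}{qm}\big)H(m)}\right\}.
$$

*Proof.* The vector $u=\hat\theta-\theta^*$ is $2s$-sparse. Optimality gives $\|Xu\|_2^2\le2\langle\epsilon,Xu\rangle\le2Z_{2s}\|Xu\|_2$, so $\|u\|_M\le2Z_{2s}/\sqrt{T_1}$.

Let $2^j<K$. As in the proof of Theorem 3, $1\notin\mathcal E_j$ implies $\Delta_{2^j+1}\le2\sqrt G\|u\|_M$. By Lemma 2,
$$
\mathbb P[1\notin\mathcal E_j]\le(2d)^{2s}\exp\left\{-\frac{T_1\Delta_{2^j+1}^2}{64G}\right\}.
$$
A probability does not decrease when raised to the power $q/(q+2s)$. With $G_q=G+sG/q\le2^R$, we therefore have
$$
\mathbb P[1\notin\mathcal E_j]\le(2d)^q\exp\left\{-\frac{T_1\Delta_{2^j+1}^2}{128G_q}\right\}.
$$
The proof of Corollary 1 now applies with $G_q$ in place of $D_q$. ∎

When $\phi^2(M,s)\ge\kappa$, the three terms in this bound match Theorems 4 and 6 for any value of $x_{\max}$. With $G\le2d$, $m=d$, and $q=s$, the bound recovers the order of the exponent of OD-LinBAI on every arm set.
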